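# Task Loss Minimization with Few Outputs: An Approximation Scheme for Inputs Dominated by a Sub-Gaussian Product Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that maximizes a linear score is judged by a task loss, and minimizing this loss is a non-convex problem. McAllester, Hazan and Keshet showed how to obtain its gradient when the features have a bounded density. We show that a quantitative density bound gives a global guarantee when the number of outputs is fixed. Suppose that the input has density at most $M$ relative to a known product measure on $\mathbb{R}^d$ whose coordinates are standardized and sub-Gaussian, each with a bounded density or a finite grid of values. For any task loss in $[0,1]$, any label noise and any fixed $\mu>0$, we learn a predictor with loss at most $(1+\mu)\mathrm{OPT}+\epsilon$ in time polynomial in $d$, $M$ and $1/\epsilon$. Here OPT is the least loss of a predictor with scores affine in the input. The learned predictor need not have this form, and the degree of the polynomial depends on $\mu$, the number of outputs and the sub-Gaussian constant. To our knowledge, no constant factor was known in polynomial time even for one halfspace under the uniform distribution on the Boolean cube. For 0-1 loss we also obtain the factor $2+\mu$ with polynomial dependence on the number of outputs.

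## 1 Introduction

Many prediction systems assign a score to each candidate output and return the best one. The designer of such a system has a measure of performance in mind, and would like to know that training comes close to the best performance the scoring model allows. We ask when this can be guaranteed in polynomial time.

Let the input be $x\in\mathbb{R}^d$ and let $\mathcal{Y}$ be a finite set of outputs. Let the feature map $\phi(x,\hat y)$ be affine in $x$ for each $\hat y$. With ties broken in a fixed order, inference is defined by

$$y_w(x)=\operatorname*{argmax}_{\hat y\in\mathcal{Y}}\; w^\top\phi(x,\hat y). \tag{1}$$

Examples $(x,y)$ are drawn from a distribution $\rho$, and the output $\hat y$ costs $L(y,\hat y)\in[0,1]$. The reference $y$ can be any object. In particular it can contain $x$, so costs may vary arbitrarily between examples. We write

$$\mathcal{L}(h)=\mathbb{E}\left[L(y,h(x))\right],\qquad \mathrm{OPT}=\inf_w \mathcal{L}(y_w). \tag{2}$$

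McAllester, Hazan and Keshet [21] pointed out the lack of polynomial algorithms with approximation guarantees for (2). They proposed gradient descent on the task loss, and proved under a bounded density condition that loss-adjusted inference supplies the gradient. Related surrogates have since been shown to be consistent when they are minimized globally [17]. For arbitrary $\rho$, however, no constant factor is achievable in polynomial time under a hardness assumption on random XOR formulas. This holds even for two outputs and unrestricted predictors [10].

We show that a density bound removes this obstruction. We assume that the law of $x$ is at most $M$ times a sub-Gaussian product measure, such as a Gaussian, the uniform measure on a box, or the uniform measure on $\{-1,1\}^d$. Subject to this bound the coordinates may be dependent, and nothing is assumed about $y$. For a fixed number of outputs and fixed $\mu>0$, we reach loss $(1+\mu)\mathrm{OPT}+\epsilon$ in time polynomial in $d$, $M$ and $1/\epsilon$. Thus the density bound affects the running time and does not affect the approximation factor. The result covers discrete inputs, for which [21] gave no guarantee. Our predictor is not of the form (1).

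Most earlier guarantees concern 0-1 loss and continuous inputs. Localization gives a constant factor for homogeneous halfspaces under isotropic log-concave inputs [3]. Daniely [9] obtained the factor $1+\mu$ on the sphere. For $K$ outputs, Diakonikolas, Iakovidis and Ma [12] obtained $\tilde O(K^{3/2}\sqrt{\mathrm{OPT}})+\epsilon$ under the Gaussian, and a constant factor for $K=3$. The closest work is that of Diakonikolas, Kane and Ma [13], who use weak learners for partially labeled data. For log-concave inputs, a class incomparable with ours, they obtain $\tilde O(K\cdot\mathrm{OPT})+\epsilon$ in polynomial time and $O(K)\cdot\mathrm{OPT}+\epsilon$ in quasi-polynomial time.

Less is known on the Boolean cube. Polynomial regression learns functions of a fixed number of halfspaces in time $d^{\mathrm{poly}(1/\epsilon)}$ [19, 20]. For one halfspace, the best guarantee we know in time polynomial in $d$ and $1/\epsilon$ is $\mathrm{OPT}^{c}+\epsilon$ for a constant $c<1$ [6], a result that also tolerates corrupted inputs. Under label noise our theorem gives $(1+\mu)\mathrm{OPT}+\epsilon$, and it does so for every function of a fixed number of halfspaces.

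## 2 Reweighted Perceptron-Like Training

Consider two outputs $\pm1$ and a score $s(x)$ whose sign is the prediction. Put $g=L(y,-1)-L(y,1)$ and $z=\operatorname{sign}(g)$, with $\operatorname{sign}(0)=1$. Up to a term that does not depend on $h$, the loss of a predictor $h$ is

$$\mathrm{err}(h)=\mathbb{E}\left[|g|\,\mathbf{1}_{\{h(x)\ne z\}}\right]. \tag{3}$$

Perceptron-like rules move $s(x)$ toward $z$ and differ in the weight $\omega$ that they give to an example. The perceptron [8] uses $\omega=\mathbf{1}_{\{zs(x)\le0\}}$. The direct rule of [21], with loss-adjustment weight $\tau$, uses $\omega=\mathbf{1}_{\{0<zs(x)<\tau|g|\}}$ apart from ties. It therefore sees only a thin slab around the decision boundary.

We use the weight and update

$$\omega=|g|\cdot\min\{1,\max\{0,1-zs(x)\}\},\qquad s\leftarrow s+\eta h', \tag{4}$$

where $h':\mathbb{R}^d\to[-1,1]$ is a function correlated with $z$ under the weights $\omega$. This is a weighted form of the agnostic boosting rule of Kalai and Kanade [18].

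The difficulty is in finding $h'$. For a multiplicative guarantee we must detect correlations that are a small fraction of $\mathbb{E}[\omega]$, which may itself be as small as $\epsilon$. The reweighted inputs can be concentrated in a very thin slab around the optimal boundary. We will use only one property of them: their density is at most $M/\mathbb{E}[\omega]$.

## 3 The Approximation Theorem

A *reference measure* with parameters $\sigma,b\ge1$ is a product measure $\nu$ on $\mathbb{R}^d$ in which every coordinate satisfies two conditions.

1. It has mean $0$ and variance $1$, and $\mathbb{E}_\nu[e^{\lambda x_j}]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.
2. It has a density bounded by $2^b$, or it is supported on an arithmetic progression with at most $2^b$ terms.

A *function of $k$ halfspaces* is a function of $x$ determined by membership in $k$ affine halfspaces. Running time counts real arithmetic operations, with eigendecomposition treated as a polynomial-time primitive. Drawing a sample or evaluating $L$ takes one step.

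**Theorem 1.** *Fix $k$, $\sigma$ and $\mu\in(0,1]$. Suppose that the law of $x$ under $\rho$ is at most $M\nu$ for a reference measure $\nu$ with parameters $\sigma,b$. There is an algorithm which, given $M$, $b$, $\epsilon\in(0,1)$ and samples from $\rho$ and $\nu$, runs in time polynomial in $d$, $b$, $|\mathcal{Y}|$, $M$ and $1/\epsilon$. With probability at least $0.99$ it returns a polynomial-time predictor $h$ with*

$$\mathcal{L}(h)\le(1+\mu)\inf_f\mathcal{L}(f)+\epsilon,$$

*where $f$ ranges over all $\mathcal{Y}$-valued functions of $k$ halfspaces. The degree of the polynomial depends only on $k$, $\sigma$ and $\mu$.*

The predictor (1) is a function of $\binom{|\mathcal{Y}|}{2}$ halfspaces. For fixed $|\mathcal{Y}|$ we therefore get $\mathcal{L}(h)\le(1+\mu)\mathrm{OPT}+\epsilon$.

Throughout the proof we put

$$N=\max\{21,\;db|\mathcal{Y}|M/\epsilon\},\qquad p=\ln N.$$

The notation $O(\cdot)$ hides dependence on $k,\sigma,\mu$ and on quantities that we call constants. *Efficiently* means in time $N^{O(1)}$. *With high probability* means that failure has probability at most $N^{-C}$, for any constant $C$ we choose. A distribution $P$ on $\mathbb{R}^d$ is *admissible* if $P\le N^{O(1)}\nu$ and we can sample from it efficiently. By rejection sampling, admissibility is preserved under an efficiently computable weight in $[0,1]$ of mean at least $N^{-O(1)}$.

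The update direction comes from the following lemma, which is proved in Section 4.

**Lemma 1.** *Let $\theta\in(0,1)$ be a constant. Suppose that we can efficiently sample pairs $(x,z)$ with $z=\pm1$ and an admissible law of $x$. We can efficiently compute $h':\mathbb{R}^d\to[-1,1]$ with the following property. If a $\pm1$-valued function $f$ of $k$ halfspaces has $\mathbb{E}[zf]\ge\theta$, then $\mathbb{E}[zh']\ge\theta^2/128$ with high probability.*

We first treat two outputs.

**Lemma 2.** *Let $\theta\in(0,1/3]$ be a constant and let $\epsilon'\ge N^{-O(1)}$. Let $g(x,y)\in[-1,1]$ be efficiently computable, let $z=\operatorname{sign}(g)$, and let $f$ be an unknown $\pm1$-valued function of $k$ halfspaces. We can efficiently compute a $\pm1$-valued predictor $h$ and a weight $0\le\omega\le|g|$, equal to $|g|$ wherever $h(x)\ne z$, such that with high probability*

$$(1-\theta)\,\mathbb{E}[\omega]\le2\,\mathbb{E}[\omega\mathbf{1}_{\{f\ne z\}}]+\epsilon', \tag{5}$$

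$$\mathrm{err}(h)\le(1+3\theta)\,\mathrm{err}(f)+2\epsilon'. \tag{6}$$

*Proof.* Put $c=\theta^2/128$ and $\eta=c\epsilon'/8$, and start from $s=0$. In each round let $h=\operatorname{sign}(s)$, take $\omega$ from (4), and put $W=\mathbb{E}[\omega]$. Estimate $W$ to within $\epsilon'/4$, and stop if the estimate is below $3\epsilon'/4$.

Otherwise $W\ge\epsilon'/2$, so Lemma 1 applies to the distribution reweighted by $\omega$. Take its output and $-h$ as two candidates, and estimate their reweighted correlations with $z$ to within $c/4$. If an estimate is at least $c/2$, perform the update (4) with that candidate. Otherwise stop.

Let $\psi(r)=\int_r^\infty\min\{1,\max\{0,1-t\}\}\,dt$. The potential $\mathbb{E}[|g|\psi(zs(x))]$ is nonnegative and starts at a value at most $1/2$. Since $\psi'$ is 1-Lipschitz, an update lowers it by at least $\eta\,\mathbb{E}[\omega zh']-\eta^2/2\ge\eta^2/2$. So there are at most $\eta^{-2}$ updates.

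On stopping, either $W\le\epsilon'$, or both $f$ and $-h$ have reweighted correlation below $\theta$. We have

$$\mathbb{E}[\omega zf]=W-2\,\mathbb{E}[\omega\mathbf{1}_{\{f\ne z\}}],\qquad \mathbb{E}[\omega zh]=W-2\,\mathrm{err}(h).$$

In either case we obtain (5) and $2\,\mathrm{err}(h)\le(1+\theta)W+\epsilon'$. These give (6), because $\omega\le|g|$ and $(1+\theta)/(1-\theta)\le1+3\theta\le2$. $\square$

*Proof of Theorem 1.* We use expansion moves, as in [5]. Fix a comparator $f$ within $\epsilon$ of the infimum and put $\mu'=\mu2^{-k-3}$. Start with a constant predictor $h$. For each $\hat y\in\mathcal{Y}$, apply Lemma 2 with

$$g=L(y,h(x))-L(y,\hat y),\qquad 3\theta=\mu',\qquad 2\epsilon'=\mu'\epsilon.$$

Identify a $\pm1$-valued predictor with the set $A$ on which it is positive. Changing $h$ to $\hat y$ on $A$ lowers the loss by

$$\mathbb{E}[g\mathbf{1}_A]=\mathbb{E}[\max\{g,0\}]-\mathrm{err}(A).$$

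Suppose that $\mathcal{L}(h)>(1+\mu)\mathcal{L}(f)+\epsilon$. The gains of the sets $\{f=\hat y\}$ sum to $\mathcal{L}(h)-\mathcal{L}(f)\ge\mu\mathcal{L}(h)/2$, and at most $2^k$ of these sets are nonempty. So one of them, $A^*$, gains at least $4\mu'\mathcal{L}(h)$. It satisfies $\mathrm{err}(A^*)\le\mathbb{E}[\max\{g,0\}]\le\mathcal{L}(h)$. By (6), the set computed for this $\hat y$ gains at least $3\mu'\mathcal{L}(h)-\mu'\epsilon\ge2\mu'\epsilon$. Choosing among the $|\mathcal{Y}|$ moves on fresh samples gains at least $\mu'\epsilon$.

Within $\lceil1/(\mu'\epsilon)\rceil$ rounds, therefore, some iterate has loss at most $(1+\mu)\mathcal{L}(f)+\epsilon$. We select the best iterate, to within $\epsilon$, on a hold-out set. Replacing $\epsilon$ by $\epsilon/4$ gives the theorem. $\square$

### 3.1 The Assumption on the Reference Measure

Condition 2 serves only to bound the precision at which a halfspace must be resolved.

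**Lemma 3.** *For every halfspace $H$ and $\zeta\in(0,1)$ there are $w,t$ such that, outside a set of $\nu$-measure at most $\zeta$, we have $w^\top x-t\ge1$ on $H$ and $w^\top x-t\le-1$ off $H$. Moreover $\ln(1+\|w\|)$ is bounded by a polynomial in $d$, $b$ and $\ln(1/\zeta)$.*

*Proof.* Write an affine function defining $H$ as $r=r_1+r_2$, where $r_1$ is linear in the continuous coordinates and $r_2$ is affine in the grid coordinates. If $r_1=0$, shift and scale $r$ so that $|r|\ge2$ on the grid, without changing $H$ there. Otherwise scale $r$ so that the largest absolute coefficient of $r_1$ is $2^{b+3}/\zeta$. In both cases $\nu(|r|<2)\le\zeta/2$. By Chebyshev's inequality there is an integer $T\ge 1$, polynomial in $2^b$, $d$ and $1/\zeta$, with $\nu(|r_1|>T-1)\le\zeta/2$.

Code each grid coordinate by an integer in $[0,2^b)$. At each grid point, require an affine function $r_2'$ to satisfy $r_2'\ge T$ if $r_2\ge T$, to satisfy $r_2'\le-T$ if $r_2\le-T$, and otherwise to lie in $[\lfloor r_2\rfloor,\lfloor r_2\rfloor+1]$. This system is feasible and has integer data. By Cramer's rule it has a solution with coefficients at most $(d+1)!\,2^{b(d+1)}T$ in absolute value. Unit variance forces each grid spacing to be at least $2^{-b}$, so undoing the coding multiplies the slopes by at most $2^b$. The function $r_1+r_2'$ works outside the two exceptional events. $\square$

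## 4 The Slab Theorem

The loss gradient theorem of [21] assumes that $w$ is in general position, so that thin slabs around the decision boundary carry little mass. After reweighting we have to handle the vectors for which this fails. We show that each of them lies near a subspace of logarithmic dimension, and that this subspace can be found.

We say that an object can be *guessed* if an efficient randomized procedure produces it with probability at least $N^{-O(1)}$. The procedure is not told the target vector and need not recognize success. It is cut off if it exceeds its time or dimension bound. A constant number of successive guesses is again a guess. Repeating a guess $N^{O(1)}$ times gives a list that contains a success with high probability.

**Theorem 2.** *Let $P$ be admissible, let $\delta\in(0,1)$ be a constant, and let $B=N^{O(1)}$ be a given positive integer. Suppose that $\|w\|\le2^B$ and $P(|w^\top x-t|\le1)\ge\delta$ for some $t$. Then we can guess a subspace $V$ of dimension $O(p)$ with $\operatorname{dist}(w,V)=O(1)$.*

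Since $\|w\|$ may be exponentially large, the subspace has to be located through polynomially many scales. A guess at every scale would be too expensive. However, the slabs around $w$ are nested, so their mass can drop noticeably at only a constant number of scales. We guess at those scales. At all others we merge the whole list of candidates into one small subspace.

### 4.1 Three Tools

For admissible $P$, Jensen's inequality gives

$$\mathbb{E}_P[Y]\le\ln\mathbb{E}_\nu[e^Y]+O(p). \tag{7}$$

We will use several positive semidefinite matrices $\Gamma$. Each is an $N^{O(1)}$-Lipschitz function of the means of $N^{O(1)}$ variables with second moments $N^{O(1)}$. So for a constant $\eta>0$ we can efficiently find a symmetric estimate with operator norm error at most $\eta/4$, with high probability. Let $\mathrm{Top}(\Gamma,\eta)$ be spanned by the eigenvectors of the estimate with eigenvalue above $\eta/2$, together with the coordinate vectors whose diagonal entry is above $\eta/2$. Its dimension is at most $8\operatorname{tr}(\Gamma)/\eta$. Every $a\perp\mathrm{Top}(\Gamma,\eta)$ satisfies

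$$a^\top\Gamma a\le\eta\|a\|^2,\qquad \Gamma_{jj}\le\eta\ \text{ whenever }a_j\ne0. \tag{8}$$

The next two lemmas use only that $\nu$ can be sampled and has independent, centered, sub-Gaussian coordinates.

**Lemma 4.** *For admissible $P$, the positive part $\Gamma$ of $\mathbb{E}_P[xx^\top]-2\sigma^2I$ has trace $O(p)$. Hence $E(P)=\mathrm{Top}(\Gamma,2\sigma^2)$ has dimension $O(p)$, and*

$$\mathbb{E}_P[(a^\top x)^2]\le4\sigma^2\|a\|^2\qquad\text{for }a\perp E(P). \tag{9}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $\Gamma$, let $m$ be its rank, and let $G$ be a standard Gaussian vector. Then

$$\mathbb{E}_\nu e^{\|\Pi x\|^2/(4\sigma^2)}=\mathbb{E}_G\,\mathbb{E}_\nu e^{G^\top\Pi x/(\sqrt2\sigma)}\le\mathbb{E}_Ge^{\|\Pi G\|^2/4}=2^{m/2}.$$

By (7), $\operatorname{tr}\Gamma=\mathbb{E}_P\|\Pi x\|^2-2\sigma^2m\le O(p)$. $\square$

**Lemma 5.** *Let $P$ be admissible and let $R,\eta>0$ be constants. With high probability we can efficiently construct a real feature map $\Psi$ of dimension $N^{O(1)}$, with $\mathbb{E}_P\|\Psi\|^4\le N^{O(1)}$, having the following property. For every $u$ with $\|u\|\le R$ there is a complex vector $\alpha$ with $\|\alpha\|\le N^{O(1)}$ and*

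$$\|e^{\mathrm{i}u^\top x}-\alpha^\top\Psi(x)\|_{L_2(P)}\le\eta.$$

*Proof.* Fix a constant integer $n$. We first find a subspace $U$ of dimension $p^{O(1)}$ such that every unit vector $a\perp U$ satisfies

$$\mathbb{E}_P(a^\top x)^{2n}\le\mathbb{E}_\nu(a^\top x)^{2n}+1. \tag{10}$$

Put $\xi_{j,e}=x_j^e-\mathbb{E}_\nu x_j^e$. For each tuple $(e_1,\dots,e_l)$ of positive integers with sum at most $2n$, form a tensor $\mathcal{T}$. Its entry at distinct indices $j_1,\dots,j_l$ is $\mathbb{E}_P\prod_r\xi_{j_r,e_r}$, and its other entries are zero.

The Frobenius norm of $\mathcal{T}$ equals $\mathbb{E}_PY$, where $Y$ is a linear combination of these products with coefficient vector of norm one. Split $Y$ according to the order of the indices. Each part is a sum of $\nu$-martingale differences in its largest index. Apply the martingale inequality $\|\sum D_j\|_p^2\le(p-1)\sum\|D_j\|_p^2$ of [22] a total of $l$ times. Since $\|\xi_{j,e}\|_p\le p^{O(1)}$, this gives $\|Y\|_{L_p(\nu)}\le p^{O(1)}$. Hence $\mathbb{E}_PY\le N^{O(1)/p}\|Y\|_{L_p(\nu)}\le p^{O(1)}$.

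View each $\mathcal{T}$ as a matrix with rows indexed by $j_1$, and let $\Gamma=\sum\mathcal{T}\mathcal{T}^\top$. Its trace is $p^{O(1)}$. Put $U=\mathrm{Top}(\Gamma,\eta_0)$ for a small constant $\eta_0$.

Expand $(a^\top x)^{2n}$ according to which indices coincide, and replace each $x_j^e$ by $\mathbb{E}_\nu x_j^e+\xi_{j,e}$. The terms with no factor $\xi$ sum to $\mathbb{E}_\nu(a^\top x)^{2n}$. For any other type of term, fix the indices of its mean factors and call their set $I$. The sum over the remaining indices has expectation $\mathcal{T}(a^{(1)},\dots,a^{(l)})$, where $a^{(r)}_j=a_j^{e_r}\mathbf{1}_{\{j\notin I\}}$. These vectors have norm at most one, so this expectation has absolute value at most

$$\big(a^{(1)\top}\Gamma a^{(1)}\big)^{1/2}\le(2n+1)\sqrt{\eta_0}.$$

The last bound follows from (8). If $e_1=1$, then $a^{(1)}$ is $a$ with at most $2n$ coordinates removed. If $e_1\ge2$, then $\|a^{(1)}\|_1\le1$. A mean factor vanishes unless its exponent is at least two, so the absolute values of the mean factors sum over their indices to $O(1)$. Taking $\eta_0$ small proves (10).

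Now write $u=v+a$ with $v\in U$ and $a\perp U$. Let $q_n$ be the Taylor polynomial of $e^{\mathrm{i}s}$ of degree $n-1$, whose error is at most $|s|^n/n!$. Then

$$\left|e^{\mathrm{i}u^\top x}-q_m(v^\top x)\,q_n(a^\top x)\right|\le\frac{|a^\top x|^n}{n!}+\frac{|v^\top x|^m}{m!}\,|q_n(a^\top x)|.$$

By (10) and sub-Gaussian moment bounds, the first term has $L_2(P)$ norm at most $(C\sigma R/\sqrt n)^n$, with $C$ absolute. This is at most $\eta/2$ for a constant $n$. For the second term we pass from $P$ to $\nu$ and use Cauchy–Schwarz, obtaining $N^{O(1)}(C\sigma R/\sqrt m)^m$. This is at most $\eta/2$ for some $m=O(p/\ln p)$.

Let $\Psi$ list all products of a monomial of degree below $m$ in orthonormal coordinates on $U$ with a monomial of degree below $n$ in $x$. The dimension, the coefficient norm and the fourth moment are all at most $p^{O(m)}N^{O(1)}=N^{O(1)}$. $\square$

For a positive integer $T$, let $[s]_T$ denote $\lfloor s\rfloor$ clipped to $[-T,T]$. We use the standard uniform convergence bound [1]. For a class of sets of VC dimension $D$, a sample of size $O((D+\ln(1/\zeta))/\eta^2)$ estimates all probabilities to within $\eta$, except with probability $\zeta$.

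**Lemma 6.** *Let $P$ be admissible, let $V$ be a given subspace of dimension $O(p)$, and let $T,\eta$ be constants. For any $v\in V$ and $t\in\mathbb{R}$, we can guess an efficiently computable $\ell:\mathbb{R}^d\to\{-T,\dots,T\}$ with $P(\ell(x)\ne[v^\top x-t]_T)\le\eta$.*

*Proof.* Draw $n=O(p)$ points and choose their values uniformly at random. All values are correct with probability $(2T+1)^{-n}=N^{-O(1)}$. Solve the resulting linear inequalities for $v'\in V$ and $t'$, which takes $2^{O(p)}$ operations by enumerating bases. Put $\ell(x)=[v'^\top x-t']_T$. The possible disagreement sets with the target have VC dimension $O(p)$, so uniform convergence applies. $\square$

### 4.2 Refining a Subspace

The next lemma resembles Chang's theorem [7], which places the large Fourier coefficients of a dense set in a span of logarithmic dimension. We prove it by a form of Stein's identity in which coordinates are erased at random.

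**Lemma 7.** *Let $P$ be admissible and let $R\ge1$ and $\delta\in(0,1)$ be constants. If $\|u\|\le R$ and $|\mathbb{E}_Pe^{\mathrm{i}u^\top x}|\ge\delta$, we can guess a subspace $U$ of dimension $O(p)$ with $\operatorname{dist}(u,U)\le14\sigma/\delta$.*

It is essential that the distance bound does not depend on $R$.

*Proof.* We choose positive constants $\eta$, $T$, $\beta$, $\kappa$ in this order, with $\eta\le1$ small in terms of $R$.

*Heavy coordinates.* Put $c=1/(8\sigma^2)$ and $Y_j=x_j^2\mathbf{1}_{\{|x_j|>T\}}$. Since $\mathbb{E}_\nu e^{2cx_j^2}\le\sqrt2$, we can choose $T$ so that $\mathbb{E}_\nu e^{cY_j}\le e^{c\eta/2}$. This implies $\mathbb{E}_\nu Y_j\le\eta/2$. From samples, find a set $J$ that contains every $j$ with $\mathbb{E}_PY_j>\eta$ and no $j$ with $\mathbb{E}_PY_j<3\eta/4$. Applying (7) to $c\sum_{j\in J}Y_j$ gives $|J|=O(p)$.

Let $\xi_j=x_j^2-Y_j-\mathbb{E}_\nu[x_j^2-Y_j]$. For $j\notin J$ we have $\mathbb{E}_P|x_j^2-1-\xi_j|\le2\eta$ and $\mathbb{E}_Px_j^2\le T^2+1$. Lemma 4, applied to the vector $\xi$, gives $\mathbb{E}_P[\xi\xi^\top]\preceq2T^4I+\Gamma_1$ with $\operatorname{tr}\Gamma_1=O(p)$.

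*Erasure.* Draw $x\sim P$, and independently put each $j\notin J$ into a set $S$ with probability $\beta\le1/2$. Define

$$\tilde x_j=\frac{x_j\mathbf{1}_{\{j\notin S\}}}{1-\beta},\qquad Z_j=\frac{x_j\mathbf{1}_{\{j\in S\}}}{\beta}\qquad(j\notin J),$$

and put $\tilde x_j=x_j$ and $Z_j=0$ for $j\in J$. Then $\mathbb{E}(u^\top(\tilde x-x))^2\le2\beta R^2(T^2+1)$. For small $\beta$, the variable $\chi=e^{\mathrm{i}u^\top\tilde x}$ therefore has $|\mathbb{E}\chi|\ge\delta/2$.

The erased coordinates are hard to predict. Fix $S$ and let $m=\mathbb{E}_P[x_S\mid x_{S^c}]$. By independence under $\nu$,

$$\mathbb{E}_\nu\exp\left(\frac{m^\top x_S}{\sigma^2}-\frac{\|m\|^2}{2\sigma^2}\right)\le1.$$

So (7) gives $\mathbb{E}_P\|m\|^2=O(p)$. Averaging over $S$ gives $\mathbb{E}\|\mathbb{E}[Z\mid\tilde x]\|^2=O(p)$.

The law of $\tilde x$ is at most $N^{O(1)}$ times a product of centered $2\sigma$-sub-Gaussian laws. Lemma 5 thus gives features $\Psi=\Psi(\tilde x)$ and a vector $\alpha$ with

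$$\|\chi-\alpha^\top\Psi\|_2\le1/D,\qquad\text{where } D^2=4\sigma^2R^2+R^2(T^2+1)/\beta.$$

Choose $\lambda=N^{-O(1)}$ so that the bound in that lemma ensures $\lambda\|\alpha\|^2\le1$. Put

$$\Sigma=\mathbb{E}[\Psi\Psi^\top]+\lambda I,\qquad \Gamma_2=\mathbb{E}[Z\Psi^\top]\,\Sigma^{-1}\,\mathbb{E}[\Psi Z^\top].$$

By Cauchy–Schwarz, $(\Gamma_2)_{jj}\le\mathbb{E}[\mathbb{E}[Z_j\mid\tilde x]^2]$. Hence $\operatorname{tr}\Gamma_2=O(p)$.

*The subspace.* Let $U$ be the sum of $E(P)$, $\mathrm{Top}(\Gamma_1,\eta)$, $\mathrm{Top}(\Gamma_2,1)$ and the coordinate axes in $J$. Let $a$ be the projection of $u$ onto $U^\perp$. While some $|a_j|>\kappa$, add the $j$th axis to $U$ and recompute $a$. Each step lowers $\|a\|^2$ by at least $\kappa^2$. So at most $R^2/\kappa^2$ axes are added, and we can guess them. We now have $a\perp U$, $\|a\|\le R$, $\|a\|_\infty\le\kappa$ and $a^\top u=\|a\|^2$.

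By (9), $\mathbb{E}(a^\top Z)^2\le D^2$. Also $\alpha^*\Sigma\alpha\le5$. Using (8) for $\Gamma_2$, we obtain

$$|\mathbb{E}[(a^\top x)\chi]|\le2\sigma\|a\|,\qquad |\mathbb{E}[(a^\top Z)\chi]|\le\sqrt5\,\|a\|+1. \tag{11}$$

*The identity.* For $j\notin J$ let $\chi_j=\exp(\mathrm{i}\sum_{l\ne j}u_l\tilde x_l)$. Averaging over the event $j\in S$ alone turns $Z_j\chi$ into $x_j\chi_j$. It turns $\chi$ into

$$\chi_j\left(\beta+(1-\beta)e^{\mathrm{i}u_jx_j/(1-\beta)}\right)=\chi_j(1+\mathrm{i}u_jx_j+r_j),\qquad|r_j|\le\min\{2|u_jx_j|,\,u_j^2x_j^2\}.$$

We also have $|\chi-\chi_j|\le2\min\{1,|u_jx_j|\}$. Therefore

$$\left|\mathbb{E}[(x_j-Z_j)\chi]-\mathrm{i}u_j\mathbb{E}[x_j^2\chi]\right|\le4|u_j|\,\mathbb{E}\left[x_j^2\min\{1,|u_jx_j|\}\right]\le4|u_j|(\eta+|u_j|T^3).$$

Multiply by $a_j$, which vanishes on $J$, sum over $j$, and replace $x_j^2$ by $1+\xi_j$. This gives

$$\left|\mathbb{E}[a^\top(x-Z)\chi]-\mathrm{i}\|a\|^2\,\mathbb{E}\chi\right|\le6\eta R^2+4\kappa R^2T^3+\mathbb{E}\Big|\sum_ja_ju_j\xi_j\Big|. \tag{12}$$

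The vector $(a_ju_j)_j$ has Euclidean norm at most $\kappa R$ and $\ell_1$ norm at most $R^2$. By (8), the last term of (12) is at most $(2T^4\kappa^2R^2+\eta R^4)^{1/2}$. Our order of choices makes the right side of (12) at most one. Together with (11) this yields

$$\tfrac{\delta}{2}\|a\|^2\le(2\sigma+3)\|a\|+2,$$

and so $\|a\|\le14\sigma/\delta$. $\square$

**Lemma 8.** *For each constant $\delta\in(0,1)$ there is $K(\delta)$, depending only on $\delta$ and $\sigma$, such that the following holds for every constant $R$. Let $P$ be admissible and let $V$ be a given subspace of dimension $O(p)$. If $P(|w^\top x-t|\le1)\ge\delta$ and $\operatorname{dist}(w,V)\le R$, we can guess $V'\supseteq E(P)$ of dimension $O(p)$ with $\operatorname{dist}(w,V')\le K(\delta)$.*

*Proof.* Add $E(P)$ to $V$ and write $w=v+u$ with $v\in V$ and $u\perp V$. By (9) there is a constant integer $T$ with $P(|u^\top x|>T-2)\le\delta/4$. Use Lemma 6 to guess $\ell$ with error $\delta/4$. Then $P(|u^\top x+\ell(x)|\le2)\ge\delta/2$. So some value $l$ has

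$$P(\ell=l)\ge\frac{\delta}{4(2T+1)},\qquad P\left(|u^\top x+l|\le2\;\middle|\;\ell=l\right)\ge\frac{\delta}{4}.$$

Guess $l$ and let $Q=P(\cdot\mid\ell=l)$, which is admissible.

Esseen's inequality [15] states that every real random variable $Y$ satisfies $\sup_t\Pr(|Y-t|\le2)\le C\int_0^1|\mathbb{E}e^{\mathrm{i}\lambda Y}|\,d\lambda$, with $C\ge1$ absolute. Put $\delta'=\delta/(12C)$. Some $\lambda\in[\delta',1]$ must then have $|\mathbb{E}_Qe^{\mathrm{i}\lambda u^\top x}|\ge\delta'$. Lemma 7, applied to $\lambda u$, gives $U$ with $\operatorname{dist}(u,U)\le14\sigma/\delta'^2$. Return $V+U$. $\square$

### 4.3 Crossing Many Scales

Slabs that contain almost all of the mass can be merged.

**Lemma 9.** *There is $\kappa_0\in(0,1/4)$, depending only on $\sigma$, with the following property. Let $Q$ be admissible. Suppose we are given $N^{O(1)}$ vectors of norm at most $2^{N^{O(1)}}$, each satisfying $Q(|w^\top x-t|\le1)\ge1-\kappa_0$ for some $t$ of its own. We can efficiently find a subspace within distance $10$ of all of them. Its dimension is at most $Cp$, where $C$ depends only on $\sigma$ and the exponent in the density bound for $Q$.*

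*Proof.* We use an exchange procedure like that for barycentric spanners [2]. Maintain a subset of the vectors, initially empty. Add a vector if it is more than $10$ from the current span. Remove a vector if it is less than $5$ from the span of the other members. For a subset of size $m$, consider the volume of its parallelepiped divided by $7^m$. Each step multiplies this quantity by at least $7/5$, and it never exceeds $2^{N^{O(1)}}$. So the procedure stops after $N^{O(1)}$ steps.

Let $m$ be the final size. By Markov's inequality, with $Q$-probability at least $1/2$, at least $n=m-\lfloor2\kappa_0m\rfloor\ge m/2$ of the $m$ slab inequalities hold. Fix $n$ of them and write them as $\|Wx-\mathbf{t}\|_\infty\le1$.

The $j$th diagonal entry of $(WW^\top)^{-1}$ is the inverse squared distance from row $j$ to the span of the other rows. Hence $\operatorname{tr}(WW^\top)^{-1}\le n/25$, and some $n'\ge n/2$ of the squared singular values of $W$ are at least $25/2$. Let $\Pi$ project onto the corresponding right singular vectors. For a fixed vector $x_0$, the $n$ inequalities imply

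$$\|\Pi x-x_0\|^2\le2n/25<n'/4.$$

For independent, centered, unit-variance sub-Gaussian coordinates, this event has probability at most $2e^{-cn'}$, with $c>0$ depending only on $\sigma$ [23, Corollary 2.4]. Thus

$$\frac12\le N^{O(1)}\binom{m}{\lfloor2\kappa_0m\rfloor}\,2e^{-cm/4}.$$

For small $\kappa_0$ the binomial coefficient is at most $e^{cm/8}$, which gives the bound on $m$. $\square$

**Lemma 10.** *There is $K_1$, depending only on $\sigma$, with the following property. Let $Q$ be admissible and let $B=N^{O(1)}$ be a given positive integer. If $\|w\|\le2^B$ and $Q(|w^\top x-t|\le1)\ge1-\kappa_0/4$, then with high probability we can efficiently find $V$ of dimension $O(p)$ with $\operatorname{dist}(w,V)\le K_1$.*

*Proof.* Put $K=K(1/2)$, $T=1+4\sigma K/\sqrt{\kappa_0}$ and $K_1=K+10T$. Each pair $(w_j,t_j)=2^{-j}(w,t)$ with $j\ge0$ satisfies the slab hypothesis. For $j=B,\dots,0$ we construct $V_j$ with $\operatorname{dist}(w_j,V_j)\le K_1$, starting from $V_B=\{0\}$.

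Given $V_{j+1}$, we have $\operatorname{dist}(w_j,V_{j+1})\le2K_1$. Repeat the guess of Lemma 8 with $R=2K_1$. With high probability the resulting list contains a subspace within distance $K$ of $w_j$. Let $v$ be the projection of $w_j$ onto it. By (9) and Chebyshev's inequality,

$$Q(|v^\top x-t_j|\le T)\ge1-\kappa_0/2.$$

For each $V'$ in the list, draw $O(p)$ fresh points from $Q$. With high probability, simultaneously over the list, they estimate the mass of every slab with normal in $V'$ to within $\kappa_0/4$. For each subset $X$ containing at least a $1-3\kappa_0/4$ fraction of these points, form the polytope

$$\left\{(v',t')\in V'\times\mathbb{R}\;:\;|v'^\top x-t'|\le T\text{ for all }x\in X,\ \ \|v'\|_{V',\infty}\le2^B\right\}.$$

Here $\|\cdot\|_{V',\infty}$ is the maximum norm in an orthonormal basis of $V'$. One of these polytopes contains $(v,t_j)$. Every point of every polytope defines a slab of $Q$-mass at least $1-\kappa_0$.

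There are $N^{O(1)}$ polytopes, each with $O(p)$ constraints, so we can list all their vertices efficiently. Apply Lemma 9 to the vectors $v'/T$ at the vertices, and call the result $V_j$. By convexity $\operatorname{dist}(v,V_j)\le10T$, and therefore $\operatorname{dist}(w_j,V_j)\le K_1$.

The dimension bound from Lemma 9 does not depend on $\dim V_{j+1}$. So one polynomial bounds the cost of every round, and a union bound covers all $B$ rounds. $\square$

*Proof of Theorem 2.* Put $r(x)=w^\top x-t$ and $G(s)=P(|r|\le s)$, so that $G(s)\ge\delta$ for $s\ge1$. Say that a scale $s\ge1$ is *reached* when we have a subspace of dimension $O(p)$ within distance $O(s)$ of $w$. The zero subspace reaches $2^B$. Put

$$\gamma=\kappa_0\delta/32,\qquad \Lambda=\max\{4,\;8\sigma K(\delta)/\sqrt\gamma\}.$$

We show that from a reached scale $s$ we can, by guessing, reach either the scale $1$ or a scale $s'\ge1$ with $G(s')\le G(s)-\gamma$. This is needed at most $1+1/\gamma$ times, so all constants remain bounded and the theorem follows.

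Let $s_1=s/\Lambda$. If $s_1\le1$ or $G(s_1)\le G(s)-\gamma$, the current subspace suffices. Otherwise $P(s_1<|r|\le s)<\gamma$. Apply Lemma 8 to $w/s_1$, and write $w=v+u$ with $v\in V'$ and $u\perp V'$. Then $\|u\|\le K(\delta)s_1$, and (9) gives $P(|u^\top x|\ge s/4)\le\gamma$. Outside these two events, the condition $|r|\le s$ is equivalent to $-s/2\le v^\top x-t<s/2$. By Lemma 6, applied to $(v^\top x-t)/s+1/2$, we can therefore guess a set $A$ that differs from $\{|r|\le s\}$ on $P$-mass at most $3\gamma$.

Let $Q=P(\cdot\mid A)$, which is admissible. Let $s_2$ be the least scale in $[1,s]$ with $G(s_2)\ge G(s)-\gamma$. Then

$$Q(|r|>s_2)\le\frac{4\gamma}{\delta-3\gamma}\le\frac{\kappa_0}{4}.$$

Lemma 10, applied to $w/s_2$, reaches $s_2$. If $s_2\le2$ we have reached the scale $1$. Otherwise we have reached $s_2/2$, and $G(s_2/2)<G(s)-\gamma$.

None of these procedures takes a scale as input. The algorithm only has to guess the number of rounds and the case that occurs in each. $\square$

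### 4.4 Finding the Update Direction

*Proof of Lemma 1.* Let $P$ be the law of $x$, and let $f$ depend on the halfspaces $H_1,\dots,H_k$. Choose a constant $\delta$ with $4\sqrt{k\delta}+2\delta\le\theta/2$.

Apply Lemma 3 with $\zeta=N^{-O(1)}$ so small that each exceptional set has $P$-mass at most $\delta$. Divide each resulting affine function by the least $s\ge1$ for which its absolute value is at most $s$ with probability at least $\delta$. We obtain $r_j(x)=w_j^\top x-t_j$ with

$$P(|r_j|<1)\le\delta\le P(|r_j|\le1).$$

By Theorem 2 we can guess a subspace $V_j\supseteq E(P)$ such that $w_j=v_j+u_j$ with $v_j\in V_j$, $u_j\perp V_j$ and $\|u_j\|=O(1)$. By (9) there is a constant integer $T$ with $P(|2u_j^\top x|>T-1)\le\delta$ for all $j$. By Lemma 6 we can guess $\ell_j$ agreeing with $[2(v_j^\top x-t_j)]_T$ except on mass $\delta$. Outside an event of probability $4k\delta$, each quantity $\ell_j(x)+2u_j^\top x$ is at least $1$ on $H_j$ and at most $-1$ off $H_j$.

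For each value $l$ of $\ell=(\ell_1,\dots,\ell_k)$, choose a continuous $F_l:\mathbb{R}^k\to[-1,1]$ with period $4T$ in each variable. Choose it so that, whenever all $|s_j|\le T$ and all $|l_j+s_j|\ge1$, it equals the value of $f$ on the sign pattern of $l+s$. Then $F_{\ell(x)}(2u_1^\top x,\dots,2u_k^\top x)$ is within $4\sqrt{k\delta}$ of $f$ in $L_2(P)$.

The functions $F_l$ can be taken from a finite collection depending only on $k$ and $T$. Approximate each uniformly to within $\delta$ by a trigonometric polynomial. Each resulting term is a constant multiple of $e^{\mathrm{i}u^\top x}$ with $\|u\|=O(1)$, so Lemma 5 approximates all the terms with total error $\delta$. Taking real parts gives a function $\tilde f$ with $\|\tilde f-f\|_2\le\theta/2$. It is a linear combination of the features $\mathbf{1}_{\{\ell(x)=l\}}\Psi(x)$, with coefficient norm $N^{O(1)}$.

We have $\mathbb{E}[z\tilde f]\ge\theta/2$ and $\|\tilde f\|_2\le2$. Hence

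$$\mathbb{E}\big(z-\tfrac{\theta}{8}\tilde f\big)^2\le1-\theta^2/16.$$

The moments of the features can be estimated to any inverse polynomial accuracy. Ridge regression therefore finds a function with squared error at most $1-\theta^2/32$. Clipping it to $[-1,1]$ does not increase the error, so the clipped function has correlation at least $\theta^2/64$ with $z$. We repeat the guesses $N^{O(1)}$ times and select the best result on fresh samples. $\square$

This completes the proof of Theorem 1.

## 5 Extensions: Latent Structure and Many Outputs

Theorem 1 compares with every function of $k$ halfspaces, so it covers small instances of both extensions considered in [21]. If inference maximizes affine scores over a fixed number of pairs of an output and a hidden value, the prediction is such a function. The same holds for inference over a relaxation with a fixed number of vertices, when the loss is defined on those vertices.

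The theorem also applies to long outputs when the loss is an average over parts and the comparator predicts each part by a function of $k$ halfspaces. We then learn each part separately.

For 0-1 loss, the restriction to a fixed number of outputs can be removed at the price of a factor of two.

**Theorem 3.** *Fix $\sigma$ and $\mu\in(0,1]$, and make the assumptions of Theorem 1 on $\rho$, $\nu$ and the algorithm's input. Suppose that $y\in\mathcal{Y}$ and $L(y,\hat y)=\mathbf{1}_{\{y\ne\hat y\}}$. In time polynomial in $d$, $b$, $|\mathcal{Y}|$, $M$ and $1/\epsilon$, with degree depending only on $\sigma$ and $\mu$, we can find a predictor $h$ that has $\mathcal{L}(h)\le(2+\mu)\mathrm{OPT}+\epsilon$ with probability at least $0.99$.*

*Proof.* We use a local-ratio argument [4]. Fix $w$ with $\mathcal{L}(y_w)\le\mathrm{OPT}+\epsilon/6$. Put $\theta=\mu/(2+\mu)$ and $\epsilon'=\epsilon/(3|\mathcal{Y}|^2)$. Give every example a budget $\pi(x,y)=1$, and process the pairs $\{\hat y,\hat y'\}$ of outputs in turn.

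For each pair let $g=\pi$ if $y=\hat y$, let $g=-\pi$ if $y=\hat y'$, and let $g=0$ otherwise. Apply Lemma 2 with $k=1$, taking as $f$ the comparison of these two scores under $w$. Keep the resulting binary predictor and subtract $\omega$ from $\pi$.

If $\omega>0$ and $f\ne z$, then $y_w(x)\ne y$. The weights subtracted from any one example sum to at most one. Summing (5) over the pairs therefore gives

$$(1-\theta)\,\mathbb{E}\Big[\sum\omega\Big]\le2\,\mathcal{L}(y_w)+|\mathcal{Y}|^2\epsilon'.$$

Let $h(x)$ be the output that wins all of its comparisons, or an arbitrary output if there is none. If $h(x)\ne y$, then $y$ lost some comparison. At that comparison $\omega=|g|$, so the whole budget of the example was spent. Hence $\mathcal{L}(h)\le\mathbb{E}[\sum\omega]\le(2+\mu)\mathrm{OPT}+\epsilon$. $\square$

## 6 Open Problems and Discussion

For a fixed number of outputs, a polynomial bound on the input density relative to a sub-Gaussian product measure gives a polynomial-time approximation scheme for every bounded task loss. The exponents in the running time are large and we have not tried to optimize them. The theorem concerns the reweighted rule (4), and makes no claim about global convergence of the direct update of [21].

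There is evidence that each of the three main restrictions is needed.

- **Accuracy.** We cannot expect to take $\mu=0$. Reaching $\mathrm{OPT}+\epsilon$ in polynomial time is impossible for Gaussian halfspaces under the subexponential hardness of learning with errors [14].
- **Density.** We cannot expect a running time polynomial in $\ln M$. Every distribution on the cube has $M\le2^d$, so this would contradict the conditional hardness result of [10]. Density bounds of this kind also define the smoothed adversaries of [16].
- **Outputs.** For general losses, polynomial dependence on $|\mathcal{Y}|$ is unlikely. With $\mathcal{Y}=\{-1,1\}^r$, a predictor of the form (1) can output any $r$ coordinates of a Boolean input, and the loss can compare their product with a noisy bit. Taking $r=\lceil\log_2d\rceil$, such an algorithm would learn noisy parities of logarithmic size in polynomial time.

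Several questions remain. One is whether the algorithm can return a parameter vector $w$ for (1). Another is whether the reference measure can be an arbitrary product measure or an arbitrary log-concave measure. Sub-Gaussian tails with a fixed constant exclude very sparse indicator features, which are common in language applications. Finally, it would be valuable to know which task losses admit a constant factor when inference couples the parts of a long output, as it does in alignment.
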